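# The Complexity of Restoring Unitarity to a Learned Description of Chaotic Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A computationally bounded observer may describe unitary dynamics $U$ by a decohering channel. We ask whether such a description can be efficiently exchanged for a unitary one. We prove that any circuit with entanglement fidelity $F\ge\frac12+\delta$ to $U$ can be compiled, with overhead $\mathrm{poly}(1/\epsilon,1/\delta)$, into one that is within $\epsilon$ of unitary on average and has expected fidelity at least $\frac12(F+\sqrt{2F-1})-\epsilon$. We then prove lower bounds for classically described circuits, relative to a unitary oracle correlated with a Haar random $U$ in dimension $d$. They show that this curve is exactly optimal, that it drops from $1/4$ to $0$ at $F=1/2$, and that a polynomial dependence on $1/\epsilon$ is necessary. Unitarity on all inputs is obstructed by a Berry phase. For one such oracle, a single call predicts $U$ with fidelity at least $1-2/d$, while every polynomial-size circuit that implements a unitary channel has exponentially small fidelity.

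## 1 Introduction

Hawking's calculation describes black hole evaporation by a channel that takes pure states to mixed states, although the fundamental evolution is expected to be unitary. One proposal attributes the discrepancy to the limited computational power of the semiclassical description [1]. Yang and Engelhardt [2] studied this proposal as a learning problem. An algorithm queries a random or pseudorandom unitary $U$ and outputs a circuit, its *hypothesis*, which must predict the evolution of a fresh state. They bounded the accuracy of both unitary and general hypotheses, and asked when the learner's output is a decohering channel.

Suppose that the learner has found a good decohering hypothesis. It knows that the true dynamics are unitary. *Can it turn its hypothesis into a unitary one of comparable complexity, and how much accuracy must it give up?* This question is not about missing information. It can be asked of a learner that knows $U$ completely, provided the hypothesis has to be a small circuit.

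In this article we give an algorithm for this task and prove that its accuracy is optimal among black-box algorithms. We also show that no efficient black-box algorithm removes the decoherence entirely.

Let the system have $n$ qubits and dimension $d=2^n$. We measure the accuracy of a channel $\mathcal E$ by its entanglement fidelity $F(\mathcal E,U)$. The fidelity on a Haar random state, used in [2], is $(dF+1)/(d+1)$. We write $F_{\rm wc}$ for the fidelity on the worst input, which may be entangled with a reference. The *average* and *worst-case decoherence* of $\mathcal E$ are

$$\Delta(\mathcal E)=1-\max_W F(\mathcal E,W),\qquad \Delta_{\rm wc}(\mathcal E)=1-\max_W F_{\rm wc}(\mathcal E,W),$$

where $W$ ranges over all unitaries. Both vanish exactly on unitary channels. Circuits may discard ancillas and need not reset them. Define

$$g(F)=\left(\frac{1+\sqrt{2F-1}}{2}\right)^2=\frac{F+\sqrt{2F-1}}2\quad\text{for }F>\tfrac12,\qquad g(F)=0\quad\text{for }F\le\tfrac12 .$$

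**Theorem 1 (Restoring Unitarity on Average).** *Let $\epsilon,\delta\in(0,\frac12)$. There is a randomized classical algorithm that takes a unitary circuit $\mathsf V$ implementing a channel $\mathcal E$, runs in time $\mathrm{poly}(n,|\mathsf V|,1/\epsilon,1/\delta)$, and outputs a circuit for a channel $\mathcal N$ with the following property. For every unitary $U$ with $F(\mathcal E,U)\ge\frac12+\delta$,*

$$\mathbb E\,\Delta(\mathcal N)\le\epsilon,\qquad \mathbb E\,F(\mathcal N,U)\ge g\big(F(\mathcal E,U)\big)-\epsilon .$$

*The new circuit uses $\mathsf V$ only through $\mathrm{poly}(1/\epsilon,1/\delta)$ controlled calls to $\mathsf V$ and $\mathsf V^\dagger$.*

The algorithm makes no queries to $U$, and the number of calls is independent of $d$. At high fidelity the loss is of second order, since $g(1-x)=1-x-x^2/4+O(x^3)$. As $F$ decreases to $1/2$, the guarantee tends to $1/4$ and then disappears.

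To show that neither the loss nor the jump can be avoided, we give the learner an effective theory as a black box. The box measures whether the input lies in a random subspace of dimension $r\le d/2$, records the answer in one of two random environment states, and applies a Haar random $U$. It is supplied as a unitary gate $G=G^\dagger$ (Definition 3.4). One call implements a channel $\mathcal E_0$ of fidelity

$$F_0=u^2+(1-u)^2,\qquad u=1-r/d .$$

The learner selects its hypothesis, by any means, from a list of $M$ circuits fixed in advance. Each circuit makes at most $T\ge1$ calls to $G$. Put

$$\eta=T\sqrt{\log(Md)/d}.$$

For example, the list of *all* circuits with at most $d^{1/4}$ gates, taken from $G$ and a finite gate set, has $\log M=O(n^2d^{1/4})$ and $\eta=O(n\,d^{-1/8})$. We assume $d\ge4$. Implied constants are absolute.

**Theorem 2 (Hardness of Improving the Fidelity).** *Let $1\le r\le d/2$. With probability at least $1-1/d$ over $U$ and $G$, every hypothesis $\mathcal N$ in the list satisfies*

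$$F(\mathcal N,U)\le F_0+O(\eta)\qquad\text{and}\qquad F(\mathcal N,U)\le g(F_0)+\Delta(\mathcal N)+O(\eta).$$

Up to $O(\eta)$, the decohering channel $\mathcal E_0$ is therefore the best simple description of $U$. At $r=d/2$ it has fidelity $1/2$, while every nearly unitary simple description has fidelity near zero.

Theorem 1 leaves a residual decoherence $\epsilon$. One might expect to make it exponentially small, or to remove it on every input. Both are impossible in the black-box setting.

**Theorem 3 (Hardness of Removing All Decoherence).** *Let $r\le d/2$ be a power of two. With probability at least $1-1/d$ over $U$ and $G$, every hypothesis $\mathcal N$ in the list satisfies, with $F=F(\mathcal N,U)$,*

$$\text{(a)}\quad\Delta_{\rm wc}(\mathcal N)\ge\min\{F,\tfrac12\}-O(\eta),\qquad\qquad \text{(b)}\quad\Delta(\mathcal N)\ge10^{-5}\,\frac rd\,\frac{F^2}{T^2}-O(\eta).$$

Take $r=1$. Then $F_0\ge1-2/d$, so $\mathcal E_0$ meets the exponentially strict criterion for successful learning in [2]. By (a), every small circuit that implements a unitary channel has fidelity $O(\eta)$. A bounded learner can thus succeed with a decohering hypothesis and fail completely with every unitary one.

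For $r=1$, bound (a) is sharp up to its error term. Indeed $\Delta_{\rm wc}(\mathcal E_0)\le1/2$, and applying $\mathcal E_0$ with probability $x$ and the identity otherwise gives $F\ge xF_0$ and $\Delta_{\rm wc}\le x$. The scale of $T$ is also sharp up to $\sqrt{\log d}$: a list of $d$ hypotheses with $O(\sqrt d)$ calls reproduces $U$ to any fixed accuracy (Proposition 6.2).

Part (b) is most informative when $r/d$ is constant. Every polynomial-size hypothesis of constant fidelity then decoheres random states by an inverse polynomial amount, far above the $e^{-O(n)}$ tolerance used in [2].

We note the limits of these results. Theorem 1 needs no oracle and holds for every $U$, including pseudorandom ones. Theorems 2 and 3 are relative to $G$, and do not cover hypotheses that carry quantum advice. We do not determine the optimal exponent of $1/\epsilon$. Finally, $G$ is a toy model of an effective theory, and we do not claim that semiclassical gravity has this form.

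**Organization.** Section 1.1 discusses earlier work and Section 2 outlines the proofs. Section 3 contains definitions and tools. Sections 4, 5 and 6 prove Theorems 1, 2 and 3. One random matrix estimate is deferred to Appendix A.

### 1.1 Relation to Prior Work

**Rounding and purifying channels.** Carignan-Dugas, Alexander and Emerson [3] associate a unitary with a channel through the polar decomposition of its leading Kraus operator. We start from the same operator, and the calculation in Lemma 3.1(i) is essentially theirs. He, Ou and Zhao [4] round nearly unitary channels to unitaries in polynomial space. These constructions do not give a small circuit when the leading Kraus operator has a large kernel, which is the difficult case here.

Noisy unitaries can be purified using calls to the channel alone [5, 6]. For weak depolarizing noise, the optimal cost grows as $d^2$ [6]. We use the stronger access that a circuit description provides, namely a dilation and its inverse. Arihara et al. [7] use this access to estimate a fidelity parameter of a channel with a dimension-independent number of calls. To our knowledge, neither the optimal curve for constructing a nearly unitary circuit nor the obstruction in Theorem 3 was known.

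**Topological lower bounds.** Gavorová, Seidel and Touati [8] introduced winding number arguments for oracle circuits, and proved that no circuit implements a controlled version of every unknown unitary. Our argument is indebted to theirs. Their theorem concerns a single algorithm that must succeed on every oracle. We need a statement about typical oracles, with the circuit chosen after the oracle is known, and about any nonnegligible correlation with $U$. We obtain it by combining topology with concentration of measure. The resulting tradeoff between calls and description length has the form found by Aaronson and Kuperberg [9] for search with classical advice.

## 2 Technical Overview

**Isolating one branch.** If $F>1/2$, the environment of $\mathsf V$ has an isolated top eigenvector $|a\rangle$. We can reflect about it efficiently, which gives coherent access to the corresponding Kraus operator $K$. This operator alone has squared overlap at least $g(F)$ with $U$.

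**Completing the branch.** Every contraction is the average of two unitaries, obtained by replacing each singular value $x$ with $x\pm i\sqrt{1-x^2}$. Singular value transformation does this efficiently except near $x=0$. We cannot fill the kernel by adding a known matrix to $K$, because $K$ comes attached to $|a\rangle$, which we cannot prepare cleanly. We instead add many small, randomly rotated copies of $K$ itself.

**A phase that the circuit cannot see.** The box implements $K_1\otimes|a_1\rangle+K_2\otimes|a_2\rangle$, where $U=K_1+K_2$. Multiplying $K_i$ by a phase and $|a_i\rangle$ by its inverse leaves the box unchanged. By concentration, no small circuit has appreciable coherence between $K_1$ and $K_2$. A nearly unitary circuit must therefore choose one branch. When the branches have equal weight, a further symmetry prevents it from choosing.

**The Berry phase.** We construct a disc of boxes whose boundary is a loop of these invisible phase changes. A Kraus operator correlated with $K_1$ must wind along the boundary. It cannot be invertible throughout the disc, since its determinant would wind too. For a quantitative version we use a Berry connection [10] whose curvature vanishes on unitaries. A random translate of the disc consists entirely of typical boxes, so the conclusion holds for a typical box.

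## 3 Preliminaries

**Notation.** For $d\times d$ matrices put $\tau=\mathrm{Tr}/d$, $\langle X,Y\rangle=\tau(X^\dagger Y)$, $\|X\|_2^2=\langle X,X\rangle$ and $\|X\|_1=\tau|X|$. The operator norm is $\|X\|$.

### 3.1 Channels and Fidelity

The Choi state of a channel with Kraus operators $E_k$ can be viewed as the operator $JX=\sum_kE_k\langle E_k,X\rangle$ on matrices. It is positive with trace one, and

$$F(\mathcal E,W)=\langle W,JW\rangle,\qquad F_{\rm wc}(\mathcal E,W)=\min_\rho\sum_k|\mathrm{Tr}(\rho W^\dagger E_k)|^2,$$

where $\rho$ ranges over density matrices. If $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of $J$, then

$$\lambda_2\le1-\lambda_1\le\Delta\le\Delta_{\rm wc}.\tag{1}$$

Diagonalizing $J$ gives orthogonal Kraus operators with $\|E_k\|_2^2=\lambda_k$. The first of these is the *leading Kraus operator* $K$.

**Lemma 3.1.** *(i) If $F=F(\mathcal E,W)>1/2$ for a unitary $W$, then $\lambda_1\ge F$ and $|\langle W,K\rangle|^2\ge g(F)$. (ii) If $\Delta_{\rm wc}(\mathcal E)<1/2$, then $\lambda_1$ is simple and $K$ is invertible.*

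*Proof.* (i) Clearly $\lambda_1\ge F$. Use the orthogonal Kraus operators, and put $x=|\langle W,K\rangle|$, $y=\sqrt{F-x^2}$ and $c=x^2/\lambda_1$. Bessel's inequality gives $y^2\le(1-\lambda_1)(1-c)$, so $x+y\le1$ by Cauchy–Schwarz. Also,

$$\tfrac12<F\le\lambda_1c+(1-\lambda_1)(1-c)=\tfrac12+2(\lambda_1-\tfrac12)(c-\tfrac12).$$

Hence $c>1/2$ and $x>1/2$. Solving $F\le x^2+(1-x)^2$ gives $x\ge(1+\sqrt{2F-1})/2$.

(ii) Simplicity follows from (1). Choose $W$ with $F_{\rm wc}(\mathcal E,W)>1/2$, and define $x,y$ as above. Suppose that $K|\psi\rangle=0$ for a unit vector $\psi$. Take $\rho=tI/d+(1-t)|\psi\rangle\langle\psi|$ with $t=1/(2x)$. The vector $(\mathrm{Tr}\,\rho W^\dagger E_k)_k$ has first entry of modulus $tx=1/2$. Its remaining entries have norm at most $ty+1-t\le1-tx=1/2$. Thus $F_{\rm wc}(\mathcal E,W)\le1/2$, a contradiction. ∎

### 3.2 Tools

**Proposition 3.2 (Singular Value Transformation [11]).** *Let $\mathsf X$ be unitary, let $\Pi,\tilde\Pi$ be projectors, and let $\tilde\Pi\mathsf X\Pi=\sum_j\varsigma_j|\phi_j\rangle\langle\psi_j|$ be a singular value decomposition. Let $p$ be an odd real polynomial bounded by $1$ on $[-1,1]$. There is a circuit $\mathsf X_p$ with one extra qubit such that*

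$$(\tilde\Pi\otimes\langle0|)\,\mathsf X_p\,(\Pi\otimes|0\rangle)=\sum_jp(\varsigma_j)|\phi_j\rangle\langle\psi_j| .$$

*It uses $O(\deg p)$ calls to $\mathsf X^{\pm1}$, controlled reflections about $\Pi$ and $\tilde\Pi$, and elementary gates. If $\tilde\Pi=\Pi$ and the block $\Pi\mathsf X\Pi$ is positive semidefinite, an even $p$ can be applied to that block at the same cost.*

The gates can be computed to the needed precision in classical polynomial time [11, 12]. Our polynomials come from Jackson's theorem. A continuous odd or even $f:[-1,1]\to[-1,1]$ has an explicit approximation of degree at most $k$, of the same parity and bounded by $1$, with uniform error $O(\sup_{|x-y|\le1/k}|f(x)-f(y)|)$.

**Proposition 3.3 (Concentration [13, Corollary 17]).** *Give $\mathrm U(d)^3$ the Haar measure and the metric $\mathrm{dist}$, the $\ell^2$ sum of the unnormalized Hilbert–Schmidt metrics. There is an absolute constant $c_0>0$ such that every real $\Lambda$-Lipschitz function $f$ satisfies $\Pr[|f-\mathbb Ef|\ge t]\le2e^{-c_0dt^2/\Lambda^2}$.*

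### 3.3 The Black-Box Model

**Definition 3.4 (The Effective Theory).** Label the computational basis $|1\rangle,\dots,|d\rangle$. Let $Q$ project onto the last $r$ basis vectors, and let $P=I-Q$. For independent Haar random $A,B,C\in\mathrm U(d)$ define

$$U=AB,\quad K_1=APB,\quad K_2=AQB,\quad|a_i\rangle=C|i\rangle,\quad V=K_1\otimes|a_1\rangle+K_2\otimes|a_2\rangle .$$

Add a flag qubit with basis $|\mathrm{in}\rangle,|\mathrm{out}\rangle$. The gate $G$ exchanges $|\mathrm{in}\rangle|\psi\rangle|0^n\rangle$ with $|\mathrm{out}\rangle V|\psi\rangle$ for every $\psi$, and is the identity on the orthogonal complement of these vectors.

The gate $G$ depends only on the isometry $V$. The operators $K_1,K_2$ are orthogonal partial isometries with $\|K_1\|_2^2=u$, $\|K_2\|_2^2=1-u$ and $K_1+K_2=U$. They are the Kraus operators of $\mathcal E_0$, so $F(\mathcal E_0,U)=F_0$ and $F_{\rm wc}(\mathcal E_0,U)=1/2$.

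**Definition 3.5 (Hypotheses).** A *$T$-call hypothesis* appends ancillas, applies fixed unitaries interleaved with at most $T$ controlled calls to $G$, and discards all but $n$ qubits. The fixed unitaries are arbitrary but independent of $(A,B,C)$. We write $\mathsf W=\sum_kE_k\otimes|k\rangle$ for the isometry applied before discarding.

As in [2], the hypothesis has no direct access to $U$ when it makes its prediction.

## 4 Restoring Unitarity on Average

The following lemma, proved in Appendix A, removes most small singular values of $K$ using only copies of $K$.

**Lemma 4.1.** *Let $\|K\|\le1$ and $\|K\|_2^2\ge1/2$. Let $1/\sigma$ be a positive integer, and put $\gamma=\sigma^4$, $h=\sigma^6$ and $\ell=\sigma^{-10}$. Choose independently and uniformly $t\in\{0,\dots,\ell-1\}$, $n$-qubit Pauli operators $S_j,S_j'$, and phases $\zeta_j\in\{\pm1,\pm i\}$. Define*

$$L=K+h\sum_{j=1}^t\zeta_jS_jKS_j' .$$

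*Then $\mathbb E\|L-K\|_2\le\sigma$, and the fraction $\beta$ of singular values of $L$ below $\gamma$ satisfies $\mathbb E\beta\le5\sigma$.*

### 4.1 Proof of Theorem 1

Set $\sigma=1/\lceil55/\epsilon\rceil$. By the Schmidt decomposition, $\mathsf V(I\otimes|0\rangle)=\sum_kE_k\otimes|e_k\rangle$, where the $E_k$ are the orthogonal Kraus operators and the $e_k$ are orthonormal. Let $K=E_1$ and $a=e_1$. We first assume access to the controlled reflection $I-2|a\rangle\langle a|$, and remove this assumption at the end.

**Encodings.** Say that a circuit $\mathsf X$ on the system, the environment and some work qubits *encodes* $X$ if

$$(I\otimes\langle a|\otimes\langle0|)\,\mathsf X\,(I\otimes|0\rangle\otimes|0\rangle)=X .$$

In that case $X$ is a Kraus operator of the channel $\mathcal N$ that $\mathsf X$ implements. Hence

$$F(\mathcal N,W)\ge|\langle W,X\rangle|^2\quad\text{for every unitary }W.\tag{2}$$

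The circuit $\mathsf V$ encodes $K$. An encoded matrix can be multiplied by phases and Pauli operators. Its singular values can be transformed by an odd polynomial, using Proposition 3.2. We can also encode a convex combination of encoded matrices: prepare a control register with the square roots of the weights as amplitudes, apply the selected circuit, and undo the preparation.

The algorithm samples the random variables of Lemma 4.1 and encodes $L/\alpha$, where $\alpha=1+th\le1+\sigma^{-4}$.

**The target unitary.** Let $L=\sum_{j=1}^d\varsigma_j|\phi_j\rangle\langle\psi_j|$ be a full singular value decomposition, and put $\hat\varsigma_j=\min\{\varsigma_j,1\}$. The algorithm chooses a uniformly random sign. Define the unitary

$$W=\sum_jz_j|\phi_j\rangle\langle\psi_j|,\qquad z_j=\hat\varsigma_j\pm i\sqrt{1-\hat\varsigma_j^2}.$$

Its average over the sign is $\hat L=\sum_j\hat\varsigma_j|\phi_j\rangle\langle\psi_j|$. Since $K$ is a contraction, $|\langle\phi_j|(L-K)|\psi_j\rangle|\ge\varsigma_j-\hat\varsigma_j$. Thus $\|L-\hat L\|_2\le\|L-K\|_2$, and so $\|\hat L-K\|_2\le2\|L-K\|_2$. It follows that

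$$\mathbb E|\langle U,W\rangle|\ge\mathbb E|\langle U,\hat L\rangle|\ge|\langle U,K\rangle|-2\sigma.\tag{3}$$

**Approximating the target.** Consider the odd functions given for $x\ge0$ by

$$f_1(x)=\min\{\alpha x,1\},\qquad f_2(x)=\min\{\alpha x/\gamma,1\}\sqrt{1-f_1(x)^2}.$$

They are Hölder continuous with exponent $1/2$ and constant $\mathrm{poly}(1/\sigma)$. They are therefore within $\sigma$ of odd polynomials $p_1,p_2$ that are bounded by $1$ and have degree $\mathrm{poly}(1/\sigma)$. We encode

$$Y=\sum_jy_j|\phi_j\rangle\langle\psi_j|,\qquad y_j=\tfrac12\big(p_1(\varsigma_j/\alpha)\pm ip_2(\varsigma_j/\alpha)\big).$$

We then apply the polynomial $3x-4x^3$, which is bounded by $1$, to encode $X=3Y-4YY^\dagger Y$. This is the output circuit.

If $\varsigma_j\ge\gamma$, then $|y_j-z_j/2|\le\sigma$. The map $y\mapsto y(3-4|y|^2)$ preserves the unit disc, is $15$-Lipschitz there, and sends $z_j/2$ to $z_j$. Hence $\|X-W\|_1\le15\sigma+2\beta$, whose expectation is at most $25\sigma$. Together with (3), this gives

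$$\mathbb E|\langle W,X\rangle|\ge1-25\sigma,\qquad\mathbb E|\langle U,X\rangle|\ge|\langle U,K\rangle|-27\sigma .$$

By (2), Jensen's inequality and Lemma 3.1(i),

$$\mathbb E\,\Delta(\mathcal N)\le50\sigma,\qquad\mathbb E\,F(\mathcal N,U)\ge g\big(F(\mathcal E,U)\big)-54\sigma.\tag{4}$$

**Implementing the reflection.** Running $\mathsf V$ on half of a maximally entangled state prepares a purification of $\omega=\sum_k\lambda_k|e_k\rangle\langle e_k|$. Prepare this purification on fresh qubits, swap its environment register with a target register, and undo the preparation. The block of this circuit in which the fresh qubits return to zero is $\omega$. This is the standard encoding of a density matrix [11].

The top eigenvalue of $\omega$ is at least $\frac12+\delta$, and all others are at most $\frac12-\delta$. An even polynomial of degree $O(1/(\delta\xi))$ therefore turns this block into an operator within $\xi$ of $I-2|a\rangle\langle a|$. The reflection is unitary, so the resulting circuit implements it and returns its fresh qubits to zero, with error at most $\sqrt{2\xi}$ in norm.

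We use $\mathrm{poly}(1/\sigma)$ reflections, each with its own fresh qubits. Choosing $1/\xi=\mathrm{poly}(1/\sigma)$ makes the total error in the final isometry at most $\sigma$, including the error from finite gate precision. Each fidelity then changes by at most $\sigma$. Since $55\sigma\le\epsilon$, the theorem follows from (4). ∎

## 5 Hardness of Improving the Fidelity

Fix a $T$-call hypothesis with Choi state $J$, and put $m_{ij}=\langle K_i,JK_j\rangle$. Its fidelity with $U$ is

$$F=m_{11}+m_{22}+2\,\mathrm{Re}\,m_{12}.\tag{5}$$

We call $m_{11}$, $m_{22}$, $\mathrm{Re}\,m_{12}$, $\mathrm{Im}\,m_{12}$, $\Delta$ and $\Delta_{\rm wc}$ its six *statistics*. They are functions of $(A,B,C)$, and a bar denotes the Haar mean.

**Lemma 5.1.** *Each statistic is $5T$-Lipschitz. There is an absolute constant $\kappa\ge1$ such that each differs from its mean by more than $\nu:=\kappa\eta$ with probability at most $(Md)^{-20}$.*

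*Proof.* Let $G_0$ be the gate at $A=B=C=I$. Then

$$G=\Gamma G_0\Gamma^\dagger,\qquad\Gamma=|\mathrm{in}\rangle\langle\mathrm{in}|\otimes B^\dagger\otimes I+|\mathrm{out}\rangle\langle\mathrm{out}|\otimes A\otimes C.\tag{6}$$

For two triples we get $\|G-G'\|\le2\sqrt2\,\mathrm{dist}$, and hence $\|\mathsf W-\mathsf W'\|\le3T\,\mathrm{dist}$. The trace distance of pure states is at most their Euclidean distance. So on any input, the probability of any output event changes by at most $3T\,\mathrm{dist}$. This bounds $\|J-J'\|$ and the changes in $\Delta$ and $\Delta_{\rm wc}$. Also $\|K_i-K_i'\|_2\le\mathrm{dist}$, so $m_{ij}$ is $(3T+2)$-Lipschitz. Now apply Proposition 3.3. ∎

By a union bound, with probability at least $1-1/d$ all statistics of all $M$ hypotheses are within $\nu$ of their means. We call this the *typical event*.

**Lemma 5.2.** *We have $\bar m_{12}=0$. If $r=d/2$, then also $\bar m_{11}=\bar m_{22}$.*

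*Proof.* Replace $A$ by $A(P-Q)$ and $C$ by $C(I-2|2\rangle\langle2|)$. This preserves the Haar measure and negates both $K_2$ and $a_2$. It therefore preserves $V$ and $J$, and negates $m_{12}$.

If $r=d/2$, let $X$ be a permutation matrix with $X^2=I$ and $XPX=Q$. Let $X'$ exchange $|1\rangle$ and $|2\rangle$. The substitution $(A,B,C)\mapsto(AX,XB,CX')$ preserves the measure and $V$, and exchanges $K_1$ with $K_2$. ∎

### 5.1 Proof of Theorem 2

Assume the typical event. Let $\Pi_i=K_i^\dagger K_i$. By Cauchy–Schwarz and trace preservation,

$$m_{ii}=\sum_k|\langle K_i,E_k\Pi_i\rangle|^2\le\|K_i\|_2^2\sum_k\|E_k\Pi_i\|_2^2=\|K_i\|_2^4 .$$

So $m_{11}\le u^2$ and $m_{22}\le(1-u)^2$. With (5) and Lemma 5.2, this gives $F\le F_0+2\nu$.

Next choose a unit vector $z\in\mathbb C^2$ such that $X=z_1K_1+z_2K_2$ is orthogonal to a top eigenvector of $J$. Since $\|X\|_2^2\le u$, equation (1) gives

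$$\min\{m_{11},m_{22}\}-|m_{12}|\le\langle X,JX\rangle\le u\Delta .$$

Thus $\min\{m_{11},m_{22}\}\le u\Delta+2\nu$.

If $u>1/2$, the larger diagonal entry is at most $u^2=g(F_0)$. Hence $F\le g(F_0)+\Delta+4\nu$.

If $u=1/2$, the diagonal entries differ by at most $2\nu$, by Lemma 5.2. Hence $F\le2(\Delta/2+2\nu)+4\nu=\Delta+8\nu$, as required since $g(1/2)=0$. ∎

## 6 Hardness of Removing All Decoherence

Let $N=d/r\ge2$, an integer. We first construct a family of typical boxes that carries a Berry phase.

**Lemma 6.1.** *For each $T$-call hypothesis there is a smooth family of triples, indexed by $s\in[0,\pi/2]$ and $\theta\in\mathbb R/2\pi\mathbb Z$, with the following properties.*

1. *At $s=0$ the triple is independent of $\theta$.*
2. *At $s=\pi/2$ the gate $G$ is independent of $\theta$, and $K_j(\theta)=e^{iq_j\theta}K_j(0)$ with $q_1=1$ and $q_2=1-N$.*
3. *$\|\partial_sK_j\|\le2$ and $\|\partial_s\mathsf W\|\le8T$. The $\theta$ derivatives obey these bounds multiplied by $N$.*
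4. *At every point, each statistic is within $2\nu$ of its Haar mean.*

*Proof.* Let $R^{(k)}_{ij}$ act on the ordered pair of basis vectors $|i\rangle,|j\rangle$ as

$$\begin{pmatrix}e^{ik\theta}\sin s&-\cos s\\ \cos s&e^{-ik\theta}\sin s\end{pmatrix},$$

and as the identity on the others. Its $s$ and $\theta$ derivatives have norms at most $1$ and $k$. Write $\mathbb C^d=\mathbb C^N\otimes\mathbb C^r$, so that $Q=|N\rangle\langle N|\otimes I$. Define

$$A_{s,\theta}=\Bigg(\prod_{\substack{1\le j<N\\ j\text{ odd}}}R^{(j)}_{j,j+1}\prod_{\substack{1\le j<N\\ j\text{ even}}}R^{(j)}_{j,j+1}\Bigg)\otimes I,\qquad C_{s,\theta}=R^{(1)}_{31}R^{(N-1)}_{23}.$$

The rotations in $A_{s,\theta}$ act on $\mathbb C^N$, and those in $C_{s,\theta}$ act on $\mathbb C^d$. Our family is $(AA_{s,\theta},B,CC_{s,\theta})$, for a base point $(A,B,C)$ chosen below.

Property 1 is immediate. At $s=\pi/2$ the phases telescope, and $A_{s,\theta}=e^{i\theta}P+e^{i(1-N)\theta}Q$. The matrix $C_{s,\theta}$ multiplies $|1\rangle$ and $|2\rangle$ by the opposite phases. Hence $V$ is constant there, which proves property 2.

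Each of the two products in $A_{s,\theta}$ is block diagonal. So the $s$ derivatives of $A_{s,\theta}$ and $C_{s,\theta}$ have norm at most $2$, and their $\theta$ derivatives have norm at most $2N$. With (6), this proves property 3.

By Lemma 5.1, each statistic is $15Td^{3/2}$-Lipschitz in each of $s$ and $\theta$. Since $\nu\ge T/\sqrt d$, it suffices to have every statistic within $\nu$ of its mean on a grid of spacing at most $1/(15d^2)$. Such a grid needs at most $2400d^4$ points. If the base point is Haar random, then so is the triple at each grid point. The total probability of failure is at most $6\cdot2400\,d^{-16}<1$. Some base point therefore has property 4. ∎

### 6.1 Proof of Theorem 3

Fix a hypothesis and its family from Lemma 6.1. By property 1, the parameter space can be regarded as a closed disc with boundary $s=\pi/2$. By Lemma 5.2, $\bar F=\bar m_{11}+\bar m_{22}$. On the typical event, $F$, $\Delta$ and $\Delta_{\rm wc}$ are within $4\nu$ of their means. It therefore suffices to prove both inequalities for the means.

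**Worst-case decoherence.** If $\bar\Delta_{\rm wc}\ge\frac12-2\nu$, we are done. Otherwise $\Delta_{\rm wc}<1/2$ on the whole disc. By Lemma 3.1(ii), the top eigenspace of $J$ is everywhere one-dimensional and spanned by an invertible matrix. It varies continuously, and a line bundle over a disc is trivial. We can thus choose a continuous unit eigenvector $L(s,\theta)$.

On the boundary $J$ is constant, so $L(\pi/2,\theta)=\chi(\theta)L(\pi/2,0)$ for a continuous phase $\chi$. Since $\det L$ has no zero on the disc, $\chi^d$ has winding number zero. Hence so does $\chi$.

For $j=1,2$, the function $\langle L,K_j\rangle$ equals a constant times $\overline{\chi(\theta)}e^{iq_j\theta}$ on the boundary. It either vanishes there or has winding number $q_j\ne0$. In both cases it vanishes somewhere on the disc. At that point, (1) gives $m_{jj}\le\|K_j\|_2^2\,\Delta_{\rm wc}$. By property 4,

$$\bar m_{jj}\le\|K_j\|_2^2\,(\bar\Delta_{\rm wc}+2\nu)+2\nu .$$

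Summing over $j$ gives $\bar F\le\bar\Delta_{\rm wc}+6\nu$. This proves (a).

**Average decoherence.** We may assume $\bar F>8\nu$, since (b) is otherwise trivial. Choose $j$ with $\bar m_{jj}\ge\bar F/2$. Then $m:=m_{jj}\ge m_0:=\bar F/4$ on the whole disc. Put

$$|v\rangle=\sum_k\langle K_j,E_k\rangle|k\rangle,\qquad L=\frac{(I\otimes\langle v|)\mathsf W}{\|v\|}=\frac{JK_j}{\sqrt m},$$

where $\|v\|^2=m$. The first expression shows that this $L$ is a smooth family of contractions. The second shows that $\partial_\theta L=iq_jL$ on the boundary.

The vector $v$ is real-bilinear in $K_j$ and $\mathsf W$, and this bilinear map is bounded by $\|K_j\|_2\|\mathsf W\|$. So property 3 gives $\|\partial_sv\|\le10T$ and $\|\partial_\theta v\|\le10NT$. Since $\|\partial(v/\|v\|)\|\le\|\partial v\|/\|v\|$, we obtain

$$\|\partial_sL\|\le18T/\sqrt{m_0},\qquad\|\partial_\theta L\|\le18NT/\sqrt{m_0}.\tag{7}$$

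Let $D=I-L^\dagger L$ and $D'=I-LL^\dagger$. These are positive and have the same trace. Every eigenvalue $\lambda$ of $J$ satisfies $\lambda(1-\lambda)\le1-\lambda_1\le\Delta$, so

$$\tau D=\frac{\langle K_j,(J-J^2)K_j\rangle}{m}\le b:=\frac{\bar\Delta+2\nu}{m_0}.\tag{8}$$

Now define a connection by

$$\mathcal A_x=\mathrm{Im}\,\tau\big[(2I-L^\dagger L)L^\dagger\,\partial_xL\big],\qquad x\in\{s,\theta\}.$$

To compute its curvature, note that

$$\partial_x\big[(2I-L^\dagger L)L^\dagger\big]=(\partial_xL^\dagger)D'+D\,\partial_xL^\dagger-L^\dagger(\partial_xL)L^\dagger .$$

In $\partial_s\mathcal A_\theta-\partial_\theta\mathcal A_s$, the second derivatives of $L$ cancel. The contributions of the last term above cancel too, by cyclicity of the trace. Four terms remain, each containing $D$ or $D'$. By (7) and (8),

$$|\partial_s\mathcal A_\theta-\partial_\theta\mathcal A_s|\le4\,(\tau D)\,\|\partial_sL\|\,\|\partial_\theta L\|\le1296\,bNT^2/m_0 .$$

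At $s=0$ we have $\mathcal A_\theta=0$. At $s=\pi/2$ we have $\mathcal A_\theta=q_j(1-\tau(D^2))$, which is constant and has modulus at least $1-b$. The parameter rectangle has area $\pi^2$, so integrating the curvature gives

$$2\pi(1-b)\le1296\pi^2\,bNT^2/m_0 .$$

Therefore $b\ge m_0/(2100NT^2)$. By (8), $\bar\Delta+2\nu\ge\bar F^2/(33600NT^2)$. This proves (b). ∎

### 6.2 Tightness of the Number of Calls

The obstruction disappears once a circuit can amplify a known component of the environment states.

**Proposition 6.2.** *Fix $\epsilon\in(0,1)$. There is a list of $d$ hypotheses, each making $O(\sqrt d/\epsilon)$ calls, such that with probability tending to $1$ as $d\to\infty$ one of them has $F_{\rm wc}(\mathcal N,U)\ge1-\epsilon$.*

*Proof.* Put $\xi=\epsilon/6$. For each basis vector $|j\rangle$, the block of $G$ from $|\mathrm{in}\rangle|0^n\rangle$ to $|\mathrm{out}\rangle|j\rangle$ is $z_1K_1+z_2K_2$, where $z_i=\langle j|a_i\rangle$. Hypothesis $j$ applies Proposition 3.2 to this block. It uses an odd polynomial of degree $O(\sqrt d/\xi)$ that is within $\xi$ of $1$ on $[1/(2\sqrt d),1]$.

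Suppose that $|\sqrt d\,z_i-1|<\xi$ for both $i$. Then the resulting Kraus operator $\sum_i(z_i/|z_i|)\,p(|z_i|)K_i$ is within $3\xi$ of $U$ in operator norm. Hence $F_{\rm wc}\ge(1-3\xi)^2\ge1-\epsilon$.

For fixed $k$, the upper left $k\times2$ block of $\sqrt d\,C$ converges in distribution to independent complex Gaussians. The limit superior of the probability that no suitable $j$ exists is therefore at most $(1-c_\xi)^k$, for some $c_\xi>0$. Since $k$ is arbitrary, this probability tends to zero. ∎

## Appendix A: Technical Parts of the Proof of Theorem 1

Regularizing a matrix with small noise, and tracking the effect through a log-determinant, is a familiar idea for Gaussian noise [14]. Here we give a direct argument for noise built from $K$.

*Proof of Lemma 4.1.* The contractions $Z_j=\zeta_jS_jKS_j'$ are independent and have mean zero. Hence $\mathbb E\|L-K\|_2^2\le\ell h^2=\sigma^2$, which proves the first claim.

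For a matrix $X$ define

$$\Phi(X)=\tau\log(\gamma^2+X^\dagger X),\qquad w(X)=\tau\frac{\gamma^2}{\gamma^2+X^\dagger X},\qquad H(X)=\begin{pmatrix}0&X\\X^\dagger&0\end{pmatrix}.$$

The eigenvalues of $H(X)$ are the singular values of $X$ and their negatives. So $\Phi(X)=\frac1d\log|\det(H(X)-i\gamma)|$.

Let $\mathcal R=(H(X)-i\gamma)^{-1}$, which has norm at most $1/\gamma$. Its diagonal blocks are $\mathcal R_{11}=i\gamma(\gamma^2+XX^\dagger)^{-1}$ and $\mathcal R_{22}=i\gamma(\gamma^2+X^\dagger X)^{-1}$. Each has normalized trace $iw(X)/\gamma$.

The first three derivatives of $\Phi$ in the direction of a contraction $Z$ are

$$\frac1d\mathrm{Re\,Tr}\,[\mathcal RH(Z)],\qquad-\frac1d\mathrm{Re\,Tr}\,[(\mathcal RH(Z))^2],\qquad\frac2d\mathrm{Re\,Tr}\,[(\mathcal RH(Z))^3].$$

The third has modulus at most $4/\gamma^3$ at every $X$. Now fix $X$, and let $Z$ be distributed as $Z_j$. The first derivative has mean zero. For the second, expand

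$$\frac1d\mathrm{Tr}[(\mathcal RH(Z))^2]=\tau[(\mathcal R_{21}Z)^2]+\tau[(\mathcal R_{12}Z^\dagger)^2]+2\tau[\mathcal R_{11}Z\mathcal R_{22}Z^\dagger].$$

The first two terms have mean zero because $\mathbb E\zeta^2=0$. Averaging over the two Pauli operators gives $\mathbb E[ZYZ^\dagger]=\tau(Y)\|K\|_2^2\,I$ for every $Y$. The mean second derivative is therefore $2\|K\|_2^2w(X)^2/\gamma^2\ge w(X)^2/\gamma^2$. By Taylor's theorem,

$$\mathbb E\,\Phi(X+hZ)-\Phi(X)\ge\frac{h^2w(X)^2}{2\gamma^2}-\frac{h^3}{\gamma^3}.\tag{9}$$

Let $L_k=K+h\sum_{j\le k}Z_j$. We have $\Phi(L_0)\ge\log\gamma^2$. Since $\mathbb E\|L_\ell\|_2^2\le2$, Jensen's inequality gives $\mathbb E\,\Phi(L_\ell)\le\log(\gamma^2+2)$. The total expected increase of $\Phi$ is thus at most $\log(1+2/\gamma^2)\le2/\gamma$.

Sum (9) over $X=L_0,\dots,L_{\ell-1}$, and recall that $L=L_t$ with $t$ uniform. This gives

$$\mathbb E\,w(L)^2\le\frac{4\gamma}{\ell h^2}+\frac{2h}{\gamma}=6\sigma^2 .$$

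Each singular value below $\gamma$ contributes at least $1/(2d)$ to $w(L)$. Hence $\beta\le2w(L)$, and $\mathbb E\beta\le2\sqrt6\,\sigma\le5\sigma$. ∎
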